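# The Computational Cost of Exploration in Sparse Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent was brought into reinforcement learning so that a few relevant features could be found among $d$ candidates at a cost linear in $d$. This paper asks whether that cost is attainable when the agent must also explore. The setting is the $\ell_1$-bounded linear Markov decision process, which is known to be learnable in time polynomial in $d$ from a number of episodes polylogarithmic in $d$. We add an exploration bonus to mirror-descent Q-learning and keep the polylogarithmic sample size, with no assumption of coverage. For any fixed $\delta>0$, the dependence of the running time on $d$ falls, up to logarithms, to $d^{1+\delta}$ for nonnegative models, which include Block MDPs. For all models it falls to $d^{2\omega/3+\delta}$, where $\omega$ is the matrix multiplication exponent. It falls to $d$ if two successors can be drawn from the same state and action. We also prove, without hardness assumptions, that mirror descent cannot achieve this alone. Any online method built from coordinatewise updates and inner products needs $\tilde\Omega(d)$ operations on $d$-vectors, whatever its exploration rule, and this bound is tight.

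*Reinforcement learning* (RL) with linear function approximation often starts from many more features than the task needs. Mahadevan and Liu [ML12] proposed handling them by mirror descent [NY83] with the p-norm link function [Gen03]. Their aim was to retain the benefits of $\ell_1$ methods such as LARS-TD [KN09] at a cost linear in the number $d$ of features. Their analysis concerns a fixed policy. For control, the agent must also discover how to reach the states that matter.

Sparse RL with exploration was studied in [HLSW21], given an exploratory policy. Golowich, Moitra and Rohatgi [GMR24a] removed that assumption for sparse and $\ell_1$-bounded linear Markov decision processes (MDPs). Their algorithm uses polylogarithmically many episodes, solves convex programs for a surrogate model, and takes time $\mathrm{poly}(d)$. We know of no subquadratic bound for this problem. We prove the following bounds, omitting factors polynomial in $\log d$ and the other parameters.

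| Model | Access | Method | Time |
|---|---|---|---|
| nonnegative | online | mirror descent and hashing | $d^{1+\delta}$ |
| general | online | mirror descent and matrix multiplication | $d^{2\omega/3+\delta}$ |
| general | double sampling | vector operations | $d$ |
| either | online | vector operations | $d^2$, necessary and sufficient |

The exponent $2\omega/3$ is below $1.582$ by [ADV+25], and at most $3/2$ by the preprint [Ope26].

The obstacle is that an exploring agent must learn which present features predict which future features. This is a search over $d^2$ pairs. We show that the search can be very inexact: a pair polynomially weaker than the best one is enough. In a nonnegative model only rare future features matter, and the similarity of the pair being sought does not shrink with its rarity. Hashing finds such pairs in almost linear time.

## 1 Technical Background

### 1.1 Sparse Linear MDPs

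An episodic MDP has disjoint countable state sets $S_1,\dots,S_H$, an initial distribution on $S_1$, and $A$ actions. Write $x=(s,a)$. Rewards lie in $[0,1]$ and have mean $r(x)$. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best possible.

**Definition 1** [GMR24a]: An MDP is *$B$-bounded linear*, with features $\phi(x)\in[-1,1]^d$, if there are vectors $\mu(s')$ and $\vartheta_h$ such that at every step $h$

$$P(s'|x)=\langle\phi(x),\mu(s')\rangle,\quad \sum_{s'\in S_{h+1}}\|\mu(s')\|_1\le B,\quad r(x)=\langle\phi(x),\vartheta_h\rangle,\quad\|\vartheta_h\|_1\le B .$$

We call it *nonnegative* if all entries of $\phi$ and $\mu$ are nonnegative.

If each step uses $k$ features, each with total transition mass and reward weight at most one in absolute value, we can take $B=k$. In a Block MDP, the dynamics and rewards at each step depend on the state through an unknown decoder $\varphi\in\mathcal F$ with $k$ values. The indicators $\mathbf 1[\varphi(s)=z,\,a=a']$ make it a nonnegative model with $d=|\mathcal F|kA$ and $B=kA$.

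The learner knows $B\ge1$ and sees the features of all actions at each visited state. With *online* access it only runs episodes. With *double sampling* [Bai95] it may also draw a second, independent successor of a visited pair.

Assume $d\ge3$ and $\varepsilon\le1/2$, and put $\Lambda=ABH\ln(d)/\varepsilon$. "Polynomial" means $\Lambda^{O(1)}$, with a degree that may depend on a fixed $\delta\in(0,1]$. Running times count arithmetic operations and comparisons.

Let $\bar\phi(s)=A^{-1}\sum_a\phi(s,a)$, and let $m(x)=E[\bar\phi(s')\mid x]$ be the expected next feature vector. At a fixed step, put $c_{ji}=\sum_{s'}\mu_i(s')\bar\phi_j(s')$ and $\lambda_i=\sum_{s'}|\mu_i(s')|$. Then

$$m_j=\sum_i c_{ji}\phi_i,\qquad |c_{ji}|\le\lambda_i,\qquad\sum_i\lambda_i\le B. \tag{1}$$

In a nonnegative model, $c_{ji}\ge0$.

### 1.2 Mirror Descent and Vector Operations

Let $p=2\ln d$, $1/p+1/q=1$, and $\psi^*(\theta)=\frac12\|\theta\|_p^2$. Starting from $\theta_1=0$, the p-norm method processes examples $(x_l,y_l)$ by

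$$w_l=\nabla\psi^*(\theta_l),\qquad\theta_{l+1}=\theta_l+\alpha\,\big(y_l-\langle w_l,\phi(x_l)\rangle\big)\,\phi(x_l). \tag{2}$$

The following guarantee is standard [Gen03, SST11].

**Lemma 1.** Suppose the examples are i.i.d., $y\in[0,H]$, and $E[y|x]=\langle w^*,\phi(x)\rangle$ with $\|w^*\|_1\le W$. Put $\mathcal E(w)=E\langle w-w^*,\phi(x)\rangle^2$. If $\alpha\le1/(3p)$, the average $\bar w$ of $w_1,\dots,w_n$ satisfies
$$E\,\mathcal E(\bar w)\le W^2/(\alpha n)+3p\alpha H^2 .$$

**Proof:** The potential $\Psi_l=\psi^*(\theta_l)-\langle\theta_l,w^*\rangle+\frac12\|w^*\|_q^2$ is nonnegative, and $\Psi_1\le W^2/2$. The function $\psi^*$ is $(p-1)$-smooth for $\|\cdot\|_p$, and $\|\phi\|_p^2\le e<3$. Conditionally on the past, therefore,
$$E\Psi_{l+1}\le\Psi_l-\alpha\mathcal E(w_l)+\tfrac32p\alpha^2\big(\mathcal E(w_l)+H^2\big)\le\Psi_l-\tfrac\alpha2\mathcal E(w_l)+\tfrac32p\alpha^2H^2 .$$
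Sum over $l$ and use the convexity of $\mathcal E$. ∎

**Definition 2:** A *vector operation* reads a constant number of stored $d$-vectors and scalars. At each coordinate it evaluates a constant-time, possibly randomized, function of that coordinate's index, its entries, and the scalars. It then stores the resulting vector, returns its sum, or returns the value and location of its maximum. A *vector algorithm* handles features only through vector operations. Its scalar computations are unrestricted.

Update (2) takes $O(1)$ vector operations. So do the eligibility traces, soft thresholding and diagonal Mahalanobis updates of [ML12].

### 1.3 Similarity Search

We use two known search techniques, and include proofs of the exact forms needed. Both succeed with constant probability, which repetition amplifies. The first is min-wise hashing [Bro97, IM98]. The *similarity* of two sets is $|X\cap Y|/|X\cup Y|$.

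**Lemma 2.** Let $X_1,\dots,X_d$ and $Y_1,\dots,Y_d$ be subsets of an $n$-element set, with each $X_i$ nonempty. Suppose some pair $(X_i,Y_j)$ has similarity at least $\Gamma\in(0,1/2]$. Then a pair of similarity at least $\gamma=\Gamma^{1/\delta}$ can be found in time $d^{1+\delta}\mathrm{poly}(n,1/\Gamma,\log d)$.

**Proof:** Discard empty sets. Draw $k=\lceil\ln d/\ln(1/\gamma)\rceil$ random orderings, label each set by its first element in each ordering, and sort by label. A pair of similarity $\sigma$ collides with probability $\sigma^k$. The promised pair thus collides with probability at least $\Gamma d^{-\delta}$. The expected number of collisions with similarity below $\gamma$ is at most $d^2\gamma^k\le d$.

Repeat $T=\lceil3d^\delta/\Gamma\rceil$ times. Inspect colliding pairs until one has similarity at least $\gamma$, giving up after $100dT$ unsuccessful inspections. The failure probability is at most $e^{-3}+1/100$. ∎

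The second technique is the correlation search of Valiant [Val15], as accelerated by Karppa, Kaski and Kohonen [KKK18].

**Lemma 3.** For $\Gamma\in(0,1/2]$ there is an explicit $\gamma\le\Gamma$, with $1/\gamma=\mathrm{poly}(1/\Gamma,\log d)$, for which the following holds. Let $u_1,\dots,u_d,v_1,\dots,v_d$ lie in the Euclidean unit ball of $\mathbb R^n$. If some $|\langle u_i,v_j\rangle|\ge\Gamma$, then a pair with $|\langle u_i,v_j\rangle|\ge\gamma$ can be found in time $d^{2\omega/3+\delta}\mathrm{poly}(n,1/\Gamma,\log d)$.

**Proof:** Put $\sigma=\delta/2$ and $\ell=20\ln d$. For an absolute constant $C\ge1$, a Johnson–Lindenstrauss projection to $k=\lceil C\ell/\gamma^2\rceil$ dimensions preserves all the inner products within $\gamma$, with probability $0.99$. Denote the images by $\tilde u_i,\tilde v_j$. Choose
$$Z=(32C\ell/\Gamma^2)^{1/\sigma},\qquad\gamma=\Gamma/(4Z),$$
so that $k\le Z^{2+\sigma}$.

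Let $g=\lceil d^{1/3}\rceil$, and let $r$ be the least even integer with $Z^r>g\ell$. Split each list into at most $g^2$ groups of size at most $g$. Draw independent signs $\epsilon_i,\epsilon'_j$. For every pair of groups $I,J$, compute
$$W_{IJ}=\Big\langle\sum_{i\in I}\epsilon_i\tilde u_i^{\otimes r},\sum_{j\in J}\epsilon'_j\tilde v_j^{\otimes r}\Big\rangle=\sum_{i\in I,\,j\in J}\epsilon_i\epsilon'_j\langle\tilde u_i,\tilde v_j\rangle^r .$$
Search exhaustively in the pair of groups with largest $|W_{IJ}|$.

Suppose $I\times J$ contains no acceptable pair. Then each term of $W_{IJ}$ is at most $(2\gamma)^r$ in absolute value. Apply Hoeffding's inequality to the sums over $j$, and then to the sum over $i$. It gives
$$|W_{IJ}|\le g\ell(2\gamma)^r<(\Gamma/2)^r$$
for all such $I,J$, except with probability $4d^3e^{-\ell/2}<0.01$.

For the groups containing the promised pair $(i,j)$, fix all signs except $\epsilon_i,\epsilon'_j$. The average of $\epsilon_i\epsilon'_jW_{IJ}$ over the four remaining choices is at least $(\Gamma/2)^r$. Hence $|W_{IJ}|\ge(\Gamma/2)^r$ with probability at least $1/4$. The search succeeds with probability above $1/5$.

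For the time, let $N=\lceil(g\ell Z^2)^{1+\sigma/2}\rceil\ge\max(g,k^{r/2})$. Each group sum is the product of a $k^{r/2}\times g$ matrix and a $g\times k^{r/2}$ matrix. All the $W_{IJ}$ then come from one product of matrices with sides at most $N^2$. These products cost
$$O(g^2N^{\omega+\sigma}+N^{2(\omega+\sigma)})=O(N^{2(\omega+\sigma)}).$$
The exponent of $d$ is $\frac23(1+\sigma/2)(\omega+\sigma)\le2\omega/3+\delta$. Projection, tensor powers and the final search have smaller exponents. ∎

## 2 Proposed Framework: Mirror Descent Q-learning with a Bonus

The learner keeps a list of policies $\pi^1,\dots,\pi^t$. To sample at step $h$, it picks $i\le t$ and $u\le h$ uniformly. It follows $\pi^i$ before step $u$, and acts uniformly from step $u$ on. Let $\rho_h$ be the resulting law of $s_h$, and $D_h$ the law of $x_h$.

A *bonus* $b(x)\in\{0,1\}$ marks pairs that lead to seldom visited states. Each bonus routine below specifies two numbers $\kappa\in(0,1]$ and $\tau>0$. In every case

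$$\Delta=\frac{\varepsilon}{100AH^3},\qquad K=\Big\lceil\frac{2BH}{\kappa\Delta}\Big\rceil,\qquad\tau\le\frac1{HK}. \tag{3}$$

---
**Algorithm 1** Exploring Mirror Descent Q-learning

Let $\pi^1$ be the uniform policy. For $t=1,\dots,K+1$, sample using $\pi^1,\dots,\pi^t$ and do the following.

1. If $t\le K$, build $b$ at each step $h\le H-2$ by Algorithm 2 or 3. Set $b=0$ at the other steps, and at all steps if $t=K+1$.
2. Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - Run (2) on $x\sim D_h$ with target $V_{h+1}(s')$. Add the observed reward to the target only if $t=K+1$. Take enough samples for mean squared error $\big(\Delta\tau/(A(K+1))\big)^2$.
   - Let $Q_h(x)$ be $b(x)+\langle\bar w,\phi(x)\rangle$ clipped to $[0,H-h+1]$. Put $V_h(s)=\max_aQ_h(s,a)$.
3. Let $\pi^{t+1}$ be greedy for $Q$.

Return $\pi^{K+2}$.

---

The targets satisfy Lemma 1 with $W=BH$.

### 2.1 A Hashed Bonus for Nonnegative Models

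Algorithm 2 looks for a rare next feature that can be predicted from a pair not yet marked. Its parameters are chosen in the following order, with $K$ given by (3):

$$\Gamma=\frac{\Delta^3}{280AB^4},\quad\gamma=\Gamma^{1/\delta},\quad\kappa=\frac\gamma4,\quad\chi=\frac\kappa{3HK},\quad\tau=\frac{\chi\Delta}{4B},\quad R=\Big\lfloor\frac4{\gamma\chi}\Big\rfloor+1 .$$

The similarity threshold $\Gamma$ does not depend on the rarity threshold $\chi$. This keeps the choice from being circular.

---
**Algorithm 2** Hashed Bonus at Step $h$

Estimate every $E_{\rho_{h+1}}\bar\phi_j$ within $\chi$. Call $j$ *rare* if its estimate is at most $2\chi$. Start with $b=0$, and repeat $R$ times:

1. Draw $n\ge1/\chi$ transitions $(x_l,s_l')$ with $x_l\sim D_h$.
2. Using independent coins, put $l$ in $X_i$ with probability $(1-b(x_l))\phi_i(x_l)$. For rare $j$, put $l$ in $Y_j$ with probability $\bar\phi_j(s_l')$. Leave the other $Y_j$ empty.
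3. Pad every $X_i$ with $\lceil n\chi\rceil$ dummy elements that belong to no $Y_j$.
4. Use Lemma 2 to seek a pair $(i,j)$ of similarity at least $\gamma$. If none is found, end this repetition.
5. Fit $\hat m_j$ by (2) with target $\bar\phi_j(s')$, accurately enough that
$$P_{D_h}\big(|\hat m_j-m_j|>\gamma/4\big)\le\min\{\gamma\chi/4,\ \Delta\tau/(AR)\}.$$
6. Set $b(x)=1$ wherever $\hat m_j(x)\ge3\gamma/4$.

---

We take $n$ large enough that, before padding, all of $|X_i|/n$, $|Y_j|/n$ and $|X_i\cap Y_j|/n$ are within $\gamma\chi/4$ of their means. The bonus is stored as at most $R$ weight vectors.

### 2.2 A Stagewise Bonus for General Models

In a signed model, a rare event can be a combination of common features. Algorithm 3 therefore tests whether the predicted next features can be reproduced by reweighting familiar states. The test is a form of forward stagewise regression [EHJT04]. Its parameters are

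$$\kappa=\frac\Delta{8B},\qquad L=\Big\lfloor\frac{HK}{\kappa^2}\Big\rfloor+1,\qquad\tau=\frac1L .$$

Given a predictor $\hat m$, a matrix $\hat\Sigma$ and a list $J$ of indices, possibly repeated, the *scan* of $x$ runs as follows. Start with $v=0\in\mathbb R^d$ and a counter at zero. Call an index $j$ *violated* when the counter is below $L$ and
$$|\hat m_j(x)-(\hat\Sigma v)_j|>4\kappa .$$
Go through $J$ once, in order. At each violated $j$, add $\kappa\,\mathrm{sign}(\hat m_j(x)-(\hat\Sigma v)_j)$ to $v_j$ and increase the counter by one.

---
**Algorithm 3** Stagewise Bonus at Step $h$

1. Fit $\hat m$ with $\max_jE_{D_h}(\hat m_j-m_j)^2\le L^{-7}$, using Lemma 8 below.
2. Draw states from $\rho_{h+1}$, and write $\hat E$ for their empirical mean. Take enough that $\hat\Sigma=\hat E\,\bar\phi\bar\phi^T$ is entrywise within $1/L$ of its expectation. Store the samples without forming $\hat\Sigma$.
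3. Start with $J$ empty. For every $j$, estimate within $L^{-3}$ the probability that $j$ is violated after the scan of $x\sim D_h$. If an estimate exceeds $2L^{-3}$, append one such $j$ and estimate again. Stop when none does, or when $|J|=L^4$.
4. Set $b(x)=1$ exactly when the scan of $x$ ends with counter $L$.

---

## 3 Convergence Analysis

**Theorem 1.** Fix $\delta\in(0,1]$. In each case below, Algorithm 1 uses $\Lambda^{O(1)}$ episodes of a $B$-bounded linear MDP and returns an $\varepsilon$-optimal policy with probability at least $2/3$.

- (a) With online access to a nonnegative model, it runs in time $d^{1+\delta}\Lambda^{O(1)}$.
- (b) With online access to any model, it runs in time $d^{2\omega/3+\delta}\Lambda^{O(1)}$.
- (c) With double sampling, it is a vector algorithm using $\Lambda^{O(1)}$ vector operations and time $d\Lambda^{O(1)}$.
- (d) With online access, it can be run as a vector algorithm using $d\Lambda^{O(1)}$ vector operations.

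The confidence can be raised by repeating the algorithm and evaluating the resulting policies. Part (a) learns Block MDPs in time almost linear in $|\mathcal F|$, even when each step has a different unknown decoder.

The proof occupies the rest of this section. Each randomized estimate is a regression, a similarity search, or a family of $d^{O(1)}$ bounded averages. Regressions and averages use fresh samples. Lemma 1 with Markov's inequality, Hoeffding's inequality, and repetition of the searches give any inverse-polynomial accuracy and failure probability at polynomial overhead. The number of estimates is bounded by a polynomial that does not depend on the sample sizes. By a union bound, we may assume that all of them succeed.

### 3.1 Valid Bonuses Suffice

Let $\nu$ be the initial distribution on $S_1$, and let $\nu(s)=\|\mu(s)\|_1$ at later steps. Let $o^\pi(s)$ be the probability that $\pi$ visits $s$. Then $P(s|x)\le\nu(s)$, $o^\pi(s)\le\nu(s)$ and $\nu(S_h)\le B$.

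Fix a round $t\le K$, and write $\rho(s)=\rho_h(s)$ for $s\in S_h$. Define the undervisited states and the known states by
$$U=\Big\{s:\sum_{i\le t}o^{\pi^i}(s)<\nu(s)\Big\},\qquad G=\{s:\rho(s)\ge\tau\nu(s)\}.$$
These sets appear only in the analysis. The choice $u=h$ in the sampling scheme gives $\rho\ge(HK)^{-1}\sum_{i\le t}o^{\pi^i}$. Consequently

$$\nu(s)\le HK\rho(s)\ \text{ for }s\notin U,\qquad G^c\subseteq U,\qquad S_1\subseteq G. \tag{4}$$

For every policy $\pi$ and every $F\ge0$, the definition of $G$ gives

$$E_\pi\big[\mathbf 1[s_h\in G]F(x_h)\big]\le(A/\tau)\,E_{D_h}F. \tag{5}$$

The successor of $x\sim D_h$ has law at most $\frac{h+1}h\rho_{h+1}\le2\rho_{h+1}$. Also, $\rho_h(G^c)\le\tau B$.

For $h\le H-2$, put $z=\sum_{s\in S_{h+2}\setminus G}\mu(s)$ and $f(s')=\langle z,\bar\phi(s')\rangle$. Thus $f(s')$ is the probability that a uniform action at $s'\in S_{h+1}$ leads outside $G$. The preceding two bounds give

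$$\|z\|_1\le B,\qquad0\le f\le1,\qquad E_{\rho_{h+1}}f\le2\tau B. \tag{6}$$

For a pair $x$ at step $h$, define
$$\mathrm{esc}(x)=E[f(s')|x]=\langle z,m(x)\rangle,\qquad\mathrm{new}(x)=P(U|x).$$

**Definition 3:** The bonus at step $h$ is *valid* if

$$E_{D_h}(\mathrm{esc}-b-\Delta)_+\le\Delta\tau/A, \tag{V1}$$
$$P_{D_h}(b=1,\ \mathrm{new}<\kappa)\le\Delta\tau/A. \tag{V2}$$

The first condition says that the bonus anticipates exits from the known states. The second says that collecting it leads to undervisited states.

**Lemma 4.** Let $I_h$ indicate that $s_1,\dots,s_h\in G$. Let $(\hat\pi,\tilde r)$ be either $(\pi^{t+1},b)$ or $(\pi^{K+2},r)$. For every policy $\pi$,
$$E_\pi\sum_hI_h\tilde r(x_h)\le E_{\hat\pi}\sum_h\tilde r(x_h)+H\,o^{\hat\pi}(G^c)+2H\Delta .$$

**Proof:** Take the functions $Q_h,V_h$ that define $\hat\pi$, and put
$$e_h(x)=Q_h(x)-\tilde r(x)-E[V_{h+1}(s')|x].$$
The true backup lies in the clipping interval. So $|e_h|\le H$, and $|e_h|$ is at most the absolute regression error.

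The sampling law of round $K+1$ is at least $D_h/(K+1)$. In either case, (5) and the Cauchy–Schwarz inequality give $E_{\pi'}[\mathbf 1[s_h\in G]|e_h(x_h)|]\le\Delta$ for every policy $\pi'$. Since $V_h(s)\ge Q_h(s,a)$ and $V_{h+1}\ge0$,
$$E_\pi[I_hV_h(s_h)]\ge E_\pi[I_h\tilde r(x_h)]-\Delta+E_\pi[I_{h+1}V_{h+1}(s_{h+1})].$$
Summing gives $E_\pi\sum_hI_h\tilde r(x_h)\le EV_1+H\Delta$.

For the greedy policy, $EV_1=E_{\hat\pi}\sum_h(\tilde r+e_h)(x_h)$. The errors in this sum contribute at most $H\Delta$ inside $G$, and at most $H\,o^{\hat\pi}(G^c)$ outside it. ∎

**Lemma 5.** If all bonuses are valid, Algorithm 1 returns an $\varepsilon$-optimal policy.

**Proof:** Write $U_t$ for the undervisited set in round $t$. For any state $s$,
$$\sum_{t\le K}o^{\pi^{t+1}}(s)\mathbf 1[s\in U_t]\le2\nu(s).$$
Indeed, consider the last round with $s\in U_t$. The earlier terms total less than $\nu(s)$, and that round adds at most $\nu(s)$. Summing over states, some round $t$ satisfies
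$$o^{\pi^{t+1}}(U_t)\le2BH/K\le\kappa\Delta .$$
Fix this round and put $\hat\pi=\pi^{t+1}$. By (4), $o^{\hat\pi}(G^c)\le\Delta$.

At steps $h\le H-2$,
$$b(x)\le\mathrm{new}(x)/\kappa+\mathbf 1[s\notin G]+\mathbf 1[s\in G,\ b(x)=1,\ \mathrm{new}(x)<\kappa].$$
By (V2) and (5), it follows that $E_{\hat\pi}\sum_hb(x_h)\le(2+H)\Delta$. Lemma 4 then gives $E_\pi\sum_hI_hb(x_h)\le6H\Delta$ for every $\pi$.

Consider the first exit of $\pi$ from $G$. Any action distribution is at most $A$ times the uniform one. So the first exit is at step 2 with probability at most $2A\tau B\le2A\Delta$. It is at step $h+2$ with probability at most $A\,E_\pi[I_h\,\mathrm{esc}(x_h)]$. By (V1) and (5),
$$E_\pi[I_h\,\mathrm{esc}(x_h)]\le E_\pi[I_hb(x_h)]+2\Delta .$$
Hence every policy leaves $G$ with probability at most $2A\Delta+8AH\Delta\le\varepsilon/(10H^2)$.

Apply Lemma 4 to the returned policy, with $\pi$ optimal. Removing the indicators $I_h$ costs at most $\varepsilon/10$. The term involving $G^c$ is also at most $\varepsilon/10$. The total loss is at most $\varepsilon/5+2H\Delta\le\varepsilon$. ∎

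### 3.2 Validity of the Hashed Bonus

**Lemma 6.** In a nonnegative model, Algorithm 2 returns a valid bonus.

**Proof:** The mean of $\bar\phi_j$ under $\rho_{h+1}$ is at most $3\chi$ if $j$ is rare, and at least $\chi$ otherwise. In particular, $E_{D_h}m_j\le6\chi$ for rare $j$.

*Condition (V2).* Outside a set of $D_h$-probability at most $\Delta\tau/A$, all the fitted predictors are accurate within $\gamma/4$. There, $b(x)=1$ implies $m_j(x)\ge\gamma/2=2\kappa$ for some rare $j$. By (4),
$$m_j(x)\le\mathrm{new}(x)+HK\,E_{\rho_{h+1}}\bar\phi_j\le\mathrm{new}(x)+\kappa .$$
So $\mathrm{new}(x)\ge\kappa$.

*A sufficient condition for (V1).* We will show that the final bonus satisfies

$$E_{D_h}\big[(1-b)m_j^2\big]\le140B\Gamma\chi\quad\text{for all rare }j. \tag{7}$$

Since $z\ge0$, (6) bounds the total weight of $z$ on features that are not rare by $2\tau B/\chi=\Delta/2$. For rare features, use $m_j\le\frac\Delta{2B}+\frac B{2\Delta}m_j^2$. This yields
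$$\mathrm{esc}\le\Delta+\frac B{2\Delta}\sum_{j\text{ rare}}z_jm_j^2 .$$
The integrand in (V1) vanishes where $b=1$. Under (7), its mean is therefore at most
$$\frac{B^2}{2\Delta}\cdot140B\Gamma\chi=\frac{\Delta^2\chi}{4AB}=\frac{\Delta\tau}A .$$

*If (7) fails, a similar pair exists.* Consider a repetition that begins with (7) false for some rare $j$. Put
$$p_i=E_{D_h}[(1-b)\phi_i],\qquad p_{ij}=E_{D_h}[(1-b)\phi_im_j].$$
These are the means of $|X_i|/n$ before padding and of $|X_i\cap Y_j|/n$. By (1),
$$\sum_ic_{ji}p_{ij}>140B\Gamma\chi,\qquad\sum_ic_{ji}(p_i+\chi)\le6\chi+B\chi\le7B\chi .$$
The coefficients are nonnegative, so some $i$ has $p_{ij}\ge20\Gamma(p_i+\chi)$.

Write $\xi=\gamma\chi/4$ for the sampling accuracy. After padding,
$$|X_i\cap Y_j|/n\ge p_{ij}-\xi\ge10\Gamma(p_i+\chi),$$
$$|X_i\cup Y_j|/n\le p_i+2\chi+6\chi+2\xi\le10(p_i+\chi).$$
This pair has similarity at least $\Gamma$.

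*Any pair found gives progress.* Lemma 2 now returns a pair, again written $(i,j)$, of similarity at least $\gamma$. Because of the padding, $p_{ij}+\xi\ge\gamma(p_i-\xi+\chi)$. Therefore
$$P_{D_h}(b=0,\ m_j>\gamma)\ge E_{D_h}[(1-b)\phi_i(m_j-\gamma)]\ge\gamma\chi-2\xi=\gamma\chi/2 .$$
Step 6 marks all of this set except a part of probability at most $\gamma\chi/4$. So $P_{D_h}(b=1)$ grows by at least $\gamma\chi/4$.

The bonus only increases. If (7) failed at the end, it would have failed at the start of all $R$ repetitions. That would give $P_{D_h}(b=1)>1$. ∎

### 3.3 Validity of the Stagewise Bonus

**Lemma 7.** In any $B$-bounded linear MDP, Algorithm 3 returns a valid bonus.

**Proof:** We have $A\le1/\kappa$ and $L\ge1/\kappa^2$, so $\Delta\tau/A\ge8B/L^2$. The function $f$ is fixed before the sample in step 2 is drawn. By (6) and Hoeffding's inequality, we may assume $\hat Ef\le3B/L$.

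Appending $j$ to $J$ raises the final counter by one at exactly those $x$ where $j$ was violated. Each addition thus raises the expected counter by more than $L^{-3}$. The counter is at most $L$, so $|J|<L^4$. Hence step 3 ends with every $j$ violated with probability at most $3L^{-3}$.

*Condition (V1).* Suppose $b(x)=0$, and let $v$ be the result of the scan. Since $\|v\|_1\le\kappa L$ and $f\ge0$,
$$\langle z,\hat\Sigma v\rangle=\hat E[f\,\langle v,\bar\phi\rangle]\le\kappa L\,\hat Ef\le3\kappa B .$$
Always $|m_j-(\hat\Sigma v)_j|\le1+\kappa L\le L$. If $j$ is not violated, this difference is at most $4\kappa+|m_j-\hat m_j|$. It follows that
$$\mathrm{esc}(x)\le7\kappa B+\sum_j|z_j|\Big(|m_j(x)-\hat m_j(x)|+L\,\mathbf 1[j\text{ is violated}]\Big).$$
Here $7\kappa B\le\Delta$, and the sum has mean at most $B(L^{-7/2}+3L^{-2})\le\Delta\tau/A$.

*Condition (V2).* By Markov's inequality, the probability that $|\hat m_j(x)-m_j(x)|>\kappa$ for some $j\in J$ is at most $L^4L^{-7}/\kappa^2\le L^{-2}$. Take any other $x$ with $\mathrm{new}(x)<\kappa$. We show that $b(x)=0$.

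Work in $L_2(\rho_{h+1})$, with the convention $0/0=0$. Define
$$g^*(s')=\mathbf 1[s'\notin U]\,\frac{P(s'|x)}{\rho_{h+1}(s')},\qquad g_v=\langle v,\bar\phi\rangle .$$
By (4), $0\le g^*\le HK$. Its mean is at most one, so $\|g^*\|^2\le HK$. Throughout the scan, for $j\in J$,
$$|\langle g^*,\bar\phi_j\rangle-m_j(x)|\le\kappa,\qquad|m_j(x)-\hat m_j(x)|\le\kappa,\qquad|\langle g_v,\bar\phi_j\rangle-(\hat\Sigma v)_j|\le\kappa .$$
So an update with sign $\sigma$ occurs only when $\sigma\langle g^*-g_v,\bar\phi_j\rangle>\kappa$. As $\|\bar\phi_j\|\le1$, such an update lowers $\|g^*-g_v\|^2$ by at least $\kappa^2$. There are at most $HK/\kappa^2<L$ updates. ∎

### 3.4 Predicting All Next Features

Running (2) separately for each $m_j$ would take quadratic time. By (1), the $d$ regressions share one envelope $\lambda$. We use this to select a short common list of features, in the manner of simultaneous greedy pursuit [TGS06].

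**Lemma 8.** Let $\eta\in(0,1]$ be inverse polynomial. From polynomially many samples, one can find $\hat m$ with $\max_jE_{D_h}(\hat m_j-m_j)^2\le\eta$. Evaluating $\hat m(x)$ takes polynomially many vector operations. The fit can be computed:

- (i) online, in time $d^{2\omega/3+\delta}\Lambda^{O(1)}$;
- (ii) online, with $d\Lambda^{O(1)}$ vector operations;
- (iii) with double sampling, using $\Lambda^{O(1)}$ vector and scalar operations.

**Proof:** In this proof $\Gamma=\eta/(32B)$. Take $\gamma$ from Lemma 3 in case (i), and $\gamma=\Gamma$ otherwise. Put
$$R=\lfloor8B^2/\gamma^2\rfloor+1,\qquad\xi=\frac\gamma{4(R+B)^2},\qquad\xi'=(R+1)\xi ,$$
so that $R\xi'\le\gamma/4$.

Draw $n$ transitions $(x_l,s'_l)$ with $x_l\sim D_h$. Give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}\sum_lu_lv_l$. Define
$$F_i=(\phi_i(x_l))_l,\quad Y_j=(\bar\phi_j(s_l'))_l,\quad M_j=(m_j(x_l))_l,\quad N_j=Y_j-M_j .$$
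In case (iii), define $Y_j'$ and $N_j'$ from the second successors. For polynomial $n$, all the quantities $\langle F_i,N_j\rangle$, $\langle F_i,N_j'\rangle$, $\langle N_j,N_j'\rangle$ and $\langle F_i,F_k\rangle-E_{D_h}\phi_i\phi_k$ have absolute value at most $\xi$.

We select $R$ indices $i_1,i_2,\dots$, allowing repeats. At each stage, let
$$T=\Big(I+\sum_uF_{i_u}\otimes F_{i_u}\Big)^{-1},$$
where the sum is over the indices selected so far and $(F\otimes F)y=\langle F,y\rangle F$. The operator $T$ satisfies $0\preceq T\preceq I$ and decreases with each selection. From $T^{-1}Ty=y$ we get

$$y-Ty=\sum_u\langle F_{i_u},Ty\rangle F_{i_u}. \tag{8}$$

Apply (8) first to $F_i$ and then to $N_j$. Whichever indices were selected, we obtain

$$|\langle F_i,TN_j\rangle|\le\xi',\qquad\|N_j-TN_j\|\le R\xi'\le\gamma/4. \tag{9}$$

The same bounds hold for $N_j'$.

*Selection.* Put $\epsilon_j=\langle M_j,TM_j\rangle$. If $\epsilon_j\ge\eta/16$, then (1) gives an $i$ with $|\langle F_i,TM_j\rangle|\ge2\Gamma$. By (9), $|\langle F_i,TY_j\rangle|\ge\Gamma$.

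Whenever $\max_j\epsilon_j>\eta/8$, we can find a pair with $|\langle F_i,TY_j\rangle|\ge\gamma$ as follows. In case (i), use Lemma 3. In case (ii), try all pairs. In case (iii), choose the $j$ maximizing $\langle Y_j',TY_j\rangle$, and then the best $i$ for that $j$. This last rule works because (1), (8) and (9) give
$$|\langle Y_j',TY_j\rangle-\epsilon_j|\le2B\xi'+\xi+R\xi'\xi\le3B\xi'\le\eta/32,$$
so the chosen $j$ has $\epsilon_j\ge\eta/16$.

We select the index $i$ of the pair returned, or an arbitrary index if there is none.

*Progress.* The potential $\Psi=\sum_k\lambda_k\langle F_k,TF_k\rangle$ lies in $[0,B]$. Suppose $|\langle F_i,TY_j\rangle|\ge\gamma$, so that $|\langle M_j,TF_i\rangle|\ge\gamma/2$. By the Sherman–Morrison formula, (1) and the Cauchy–Schwarz inequality, selecting $i$ lowers $\Psi$ by
$$\frac{\sum_k\lambda_k\langle F_k,TF_i\rangle^2}{1+\langle F_i,TF_i\rangle}\ge\frac{\langle M_j,TF_i\rangle^2}{2B}\ge\frac{\gamma^2}{8B}.$$
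This cannot happen $R$ times. Each $\epsilon_j$ is nonincreasing, so at the end $\max_j\epsilon_j\le\eta/8$.

*Output.* With the final $T$, set
$$\hat m_j(x)=\sum_{u\le R}\langle F_{i_u},TY_j\rangle\,\phi_{i_u}(x).$$
By (8), its error on the sample is $-TM_j+(N_j-TN_j)$. Since $\|TM_j\|^2\le\epsilon_j$, this error has squared norm at most $\eta/4+\gamma^2/8$. The coefficients of $\hat m_j-m_j$ have $\ell_1$ norm at most $R+B$. Passing from the sample to $D_h$ therefore adds at most $(R+B)^2\xi=\gamma/4$. The total is below $\eta$.

*Cost.* The matrix $T$ is $n\times n$, so maintaining it takes polynomial time. Computing all $TY_j$, or all $\langle Y_j',TY_j\rangle$, takes $O(n^2)$ vector operations. Finding the best $i$ for one $j$ takes $O(n)$. Evaluating $\hat m(x)$ takes $O(R)$. ∎

**Proof of Theorem 1:** Use Algorithm 2 for (a) and Algorithm 3 for the other parts. Correctness follows from Lemmas 5, 6 and 7. All sample sizes and loop counts are polynomial.

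Evaluating a stored bonus takes polynomially many vector operations and does not call earlier policies. In Algorithm 3, the product $\hat\Sigma v$ is computed as $\hat E[\langle v,\bar\phi\rangle\bar\phi]$. So running the episodes and regressions also takes polynomially many vector operations. The only other costs are the polynomially many uses of Lemma 2 in (a), and of Lemma 8 in (b)–(d). ∎

## 4 A Lower Bound for Mirror Descent

We now show that Theorem 1(d) is tight in $d$. A word size is needed, since one real number could otherwise encode a whole vector. Assume that the entries being summed or maximized are $\beta$-bit fixed-point numbers, with $\beta\ge\log_2d$.

We use the following communication bound. There are $H$ players, and player $h$ holds a set $Z_h\subseteq\{1,\dots,N\}$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Deciding which, with a sufficiently small constant error, requires writing $\Omega(N/H)$ bits on a shared blackboard [Gro09]. Public randomness saves at most $O(\log(NH))$ bits [New91].

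**Theorem 2.** Let $N$ be sufficiently large, $H=\lceil2\log_2N\rceil+10$ and $d=2HN$. There is a family of nonnegative linear MDPs with a common feature map, $A=B=2$, two relevant features per step, and optimal value 1, for which the following holds. Suppose an online vector algorithm, on every member of the family, earns a nonzero reward with probability at least $1/3$ within $n$ episodes and $T$ vector operations. Then
$$n+\beta T=\Omega(d/\log^3d).$$

**Proof:** *The family.* Actions are $\pm1$. A state at step $h$ is a vector $s\in\{-1,0,1\}^N$. The features form $H$ blocks, and only block $h$ is nonzero at step $h$. It consists of $\mathbf 1[s_j=a]$ and $\mathbf 1[s_j\ne a]$ for $j\le N$.

Let $\zeta_h$ give probability $2^{-h}$ to each of $\pm1$, and the rest to 0. The initial coordinates are independent with law $\zeta_1$. In the MDP indexed by $j^*$, each coordinate $j\ne j^*$ of the state at step $h+1$ is drawn independently from $\zeta_{h+1}$. Coordinate $j^*$ is a fresh uniform sign if $s_{j^*}=a$, and is 0 otherwise. The only reward is $\mathbf 1[s_{j^*}=a]$ at step $H$.

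The two features of $j^*$ select between two distributions, so the model is nonnegative with $B=2$. Always playing $s_{j^*}$ earns reward 1.

*The protocol.* We may assume $n\le N$. The players simulate the learner, with player $h$ storing block $h$ of every vector. Coordinatewise steps need no communication. A sum or a maximum needs $O(H\beta)$ bits.

For each episode, public randomness supplies independent uniform strings $\sigma_j\in\{\pm1\}^H$ for $j\le N$. These are not shown to the learner. Player $h$ generates the state at step $h$. For $j\in Z_h$ it sets
$$s_j=\sigma_{j,h}\,\mathbf 1[\sigma_{j,u}=a_u\text{ for all }u<h].$$
For $j\notin Z_h$ it draws $s_j$ privately from $\zeta_h$. Actions are announced, and the learner always receives reward zero.

After each episode, player $H$ announces whether $s_j=a_H$ for some $j\in Z_H$. If so, the protocol accepts. It rejects if the learner stops or exceeds either budget without an acceptance. The total communication is $O(H(n+\beta T))$ bits.

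*Correctness.* Suppose $j$ belongs to $Z_h$ alone. Then $\sigma_j$ is used at no other step. Given the past, the resulting coordinate has law $\zeta_h$, independently of the other coordinates.

If the sets are disjoint, every coordinate at step $H$ thus has law $\zeta_H$. The protocol accepts with probability at most $nN2^{1-H}\le2^{-9}$.

If the sets share $j^*$, that coordinate is a fresh sign when its previous value equalled the action, and 0 otherwise. The simulation is then an exact run on the MDP indexed by $j^*$, up to its first nonzero reward. The protocol accepts at or before that point, so it accepts with probability at least $1/3$.

A constant number of repetitions distinguishes the two cases with small error. Hence $H(n+\beta T)=\Omega(N/H)$. Substituting $N=d/(2H)$ proves the claim. ∎

A learner that finds a $1/2$-optimal policy with probability $2/3$, and then runs it once, meets the hypothesis. So the methods of [ML12], with any link function and exploration rule that fit Definition 2, need $\tilde\Omega(d)$ vector operations at polylogarithmic word size. If they perform only polylogarithmically many per transition, they need $\tilde\Omega(d)$ episodes, although only two features matter at each step.

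The proof allows each player unlimited computation. It therefore also covers methods that run an arbitrary regression at each step and pass only scalars, such as Bellman targets, between steps. They must pass $\tilde\Omega(d)$ scalars or use $\tilde\Omega(d)$ episodes.

## 5 Comparison of Exploration Methods

The closest work is [GMR24a]. From it we take the model, the dominating measure $\|\mu(\cdot)\|_1$, and the use of action-averaged features to control coverage two steps ahead. Known states and truncation go back to [KS02]. Growing a policy list with a bonus follows [AHKS20], and the counting argument in Lemma 5 is a coverability argument as in [XFB+23]. The new elements are the two bonuses, their tolerance of a polynomially inexact search, and the communication lower bound.

Resets are known to help. RVFS [MFR24] learns efficiently under pushforward coverability by searching recursively from stored states. Rohatgi and Foster [RF25] show that reward-free online RL in Block MDPs is equivalent to regression on pairs of states, whereas regression on single states suffices with resets. When decoders vary between steps, solving the pair regression by enumeration costs $|\mathcal F|^2$. Theorem 1(a) finds a near-optimal policy without solving it. Theorem 1(c) needs only one extra successor per sampled pair.

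Exploration was separated from prediction in [GMR24b] under a cryptographic assumption. Theorem 2 is unconditional, but applies to a restricted class of algorithms. Its instances are nonnegative, so Algorithm 2 solves them in almost linear time. It avoids the bound by sorting features by hash value, which is not a vector operation. Hashing has been used in RL to count visits to states [THF+17]. Here the objects hashed are the features.

## 6 Summary and Future Work

The linear cost sought in [ML12] is compatible with exploration under double sampling. For nonnegative models it is attainable online up to a factor $d^\delta$, and for general models the online cost is subquadratic. In both online cases, algorithms restricted to vector operations have quadratic cost.

We have not determined the best online exponent for signed models. Our upper bound is $2\omega/3$. The task in Lemma 8 includes the light bulb problem of finding one correlated pair [Val15], but this does not prove that every RL algorithm must solve that problem. The results are also asymptotic. The polynomials in $\Lambda$ have large degrees, which grow as $\delta$ decreases, and we have not analyzed rounding error or run experiments.
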